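# On the worst-case efficiency of log-concave weights at a boundary

Claude

*Autonomous unpublished manuscript*

The triangular weight function is known to be best for local polynomial fitting at an endpoint, whatever the degree of the fit. We ask how bad another weight function can be. We consider all nonincreasing log-concave weights, a class that contains the usual kernels, and compare asymptotic mean squared errors at optimal bandwidths. For estimating the curve itself, every such weight has efficiency greater than $e/4=0.679\ldots$ relative to the triangular weight, for every degree, and this constant is best possible. For the $\nu$th derivative, with $\nu$ fixed, the smallest efficiency in the class tends to $(e/4)^{2\nu+1}$ as the degree grows. Both results rest on an exact extremal theorem: among weights in the class with a given leverage at the endpoint, the exponential weight has the largest bias, for every degree and every order of derivative.

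*Key words and phrases.* Boundary correction, equivalent kernel, FKG inequality, local polynomial fit, log-concavity, orthogonal polynomials.

## 1. Introduction

A local polynomial smoother requires a degree, a bandwidth and a weight function. The last of these is usually said to matter little. This belief rests on calculations in which a few familiar kernels are compared with an optimal one. For interior points see Epanechnikov (1969), Gasser, Müller and Mammitzsch (1985) and Fan et al. (1997). At an endpoint, Cheng, Fan and Marron (1997) found that the triangular weight is optimal for every degree $p$ and every order $\nu$ of derivative. Sidorenko and Riedel (2018) compare linear and quadratic weightings in the boundary region. Armstrong and Kolesár (2020) tabulate boundary efficiencies of the uniform, triangular and Epanechnikov weights for fits of low degree.

Such comparisons give no guarantee for the weights and degrees that were not tried. This paper therefore reverses the problem of Cheng, Fan and Marron. How large can their criterion be for a reasonable weight function? Is the loss bounded as the degree varies? Does their universal best weight have an equally universal counterpart at the other extreme?

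Some restriction on shape is needed, and monotonicity alone is not enough (Remark 2). We work with nonincreasing log-concave weights. These include the halves of the uniform, triangular, Epanechnikov, biweight, tricube and Gaussian kernels. They also include the exponential weight of discounted least squares, a standard device in forecasting [see Gijbels, Pope and Wand (1999)].

We prove three results for this class.

1. If bandwidths are matched to give the same leverage at the endpoint, the exponential weight has the largest bias. This holds exactly, for all $p$ and $\nu$, and the maximizer is unique up to scale.
2. For estimating the curve, the efficiency always exceeds $e/4$. No larger constant is valid for all degrees.
3. For fixed $\nu$, the smallest efficiency tends to $(e/4)^{2\nu+1}$ as $p\to\infty$, and the exponential weight attains this limit.

We do not determine the exact smallest efficiency for an individual degree $p\ge1$.

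When $p=0$, the first result is the classical comparison of the moments of a log-concave density with those of an exponential density [Karlin, Proschan and Barlow (1961)]. For higher degrees the equivalent kernel oscillates and its moments are ratios of determinants. The theory of orthogonal polynomials gives orders of magnitude for related quantities when the weight is fixed and sufficiently regular [Levin and Lubinsky (2005)], but we need sharp constants that are uniform in the weight. We obtain them by writing the bias as an expectation over $p+1$ mutually repelling random points. This representation and the accompanying integration by parts are standard in random matrix theory [see Forrester (2010)]. The positive dependence of such points goes back to Dykstra and Hewett (1978) and Karlin and Rinott (1980). To our knowledge the resulting inequalities are new for $p\ge1$.

Section 2 defines efficiency and leverage. The extremal theorem is in Section 3 and the efficiency bounds are in Section 4. Section 5 discusses what remains open, and Section 6 gives the proofs.

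## 2. Efficiency and leverage at an endpoint

Let $f$ be a regression function whose design density $g_X$ has left endpoint $0$. We estimate $f^{(\nu)}(0)$ from $n$ observations by a local polynomial fit of degree $p\ge\nu$, with weight function $K$ and bandwidth $h$. Throughout,
$$N=p+1 .$$

**Condition 1.** The function $K\ge0$ is nonincreasing and log-concave on $[0,\infty)$, continuous at $0$, and $0<\int K<\infty$.

Denote this class by $\mathcal L$. Its members have at most exponential tails. Multiplying $K$ by a constant does not change the fit, so we take $K(0)=1$. Integrals are over $[0,\infty)$ unless otherwise indicated.

Put $S_j=\int t^jK(t)\,dt$ and $S=(S_{i+j})_{0\le i,j\le p}$. The equivalent kernel is
$$K^*_\nu=P_\nu K,\qquad P_\nu(t)=\sum_{j=0}^p(S^{-1})_{\nu j}\,t^j .\tag{1}$$
If $q$ is a polynomial of degree at most $p$, then $\int qK^*_\nu$ is the coefficient of $t^\nu$ in $q$. Let
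$$B_\nu(K)=\Big|\int t^{N}K^*_\nu\Big|,\qquad V_\nu(K)=\int (K_\nu^{*})^2,\qquad T_{N,\nu}(K)=B_\nu(K)^{2\nu+1}V_\nu(K)^{N-\nu}.\tag{2}$$
At the optimal bandwidth, the usual asymptotic mean squared error is $T_{N,\nu}(K)^{2/(2N+1)}$ times a factor free of $K$. The same functional governs local polynomial density estimation [Cheng, Fan and Marron (1997), Sections 2 and 3]. With $K_0(t)=(1-t)_+$, we therefore define
$$\operatorname{eff}_{p,\nu}(K)=\left(\frac{T_{N,\nu}(K_0)}{T_{N,\nu}(K)}\right)^{2/(2N+1)} .\tag{3}$$
The constants of the triangular weight were computed in the same paper. In the normalization (1) they are
$$B_\nu(K_0)=\frac{(N+\nu+1)!\,N!^2}{\nu!^2\,(2N+1)!\,(N-\nu)!},\qquad
V_\nu(K_0)=\frac{2(N+\nu+1)\,(N+\nu)!^2}{(2\nu+1)(2N+1)\,\nu!^4\,(N-\nu-1)!^2}.\tag{4}$$

We also use the *leverage*
$$L(K)=K_0^*(0)=(S^{-1})_{00},$$
where $K_0^*$ means the equivalent kernel (1) of $K$ with $\nu=0$. An observation at the endpoint enters its own fitted value with coefficient asymptotic to $L(K)/\{nhg_X(0)\}$. Matching leverages is thus the local version of matching degrees of freedom. Since $K\le1$,
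$$V_\nu(K)\le\int P_\nu^2K=(S^{-1})_{\nu\nu},\qquad\text{and in particular}\quad V_0(K)\le L(K).\tag{5}$$
The last inequality is well known [see Loader (1999), Chapter 2].

## 3. A universal extremal weight function

Let $K_\infty(t)=e^{-t}$. Its leverage is $L(K_\infty)=N$.

**Theorem 1.** *Let $K\in\mathcal L$ and let $0\le\nu\le p<m$ be integers. Then*
$$\Big(\frac{L(K)}{N}\Big)^{m-\nu}\Big|\int t^mK^*_\nu(t)\,dt\Big|\ \le\ \Big|\int t^m(K_\infty)^*_\nu(t)\,dt\Big| ,\tag{6}$$
*with equality if and only if $K(t)=e^{-ct}$ for some $c>0$. In particular,*
$$\Big(\frac{L(K)}{N}\Big)^{N-\nu}B_\nu(K)\ \le\ B_\nu(K_\infty)=\frac{N!^2}{\nu!^2\,(N-\nu)!}.\tag{7}$$

The left side of (6) is unchanged when $K$ is replaced by $K(\cdot/c)$. So, at equal leverage, exponential weighting has the largest bias on every monomial that the fit does not reproduce. As with the triangular weight, the solution depends on neither $p$ nor $\nu$.

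**Remark 1.** Theorem 1 can be read as a statement about orthogonal polynomials. The number $1/L(K)$ is the Christoffel function of $K$ at $0$. The number $B_\nu(K)$ is the absolute value of the coefficient of $t^\nu$ in the monic orthogonal polynomial of degree $N$. Once the Christoffel function is fixed, the Laguerre polynomial maximizes all these coefficients at once.

## 4. Efficiency bounds

### 4.1. Estimating the curve

Inequalities (5) and (7) give $T_{N,0}(K)\le N^NN!$. They cannot both be close to equality, because (5) is exact for the uniform weight and (7) for the exponential weight. Quantifying this conflict gives the main result.

**Theorem 2.** *For every $p\ge0$ and every $K\in\mathcal L$,*
$$\operatorname{eff}_{p,0}(K)>\frac e4 .$$
*The constant is best possible: $\operatorname{eff}_{p,0}(K_\infty)\to e/4$ as $p\to\infty$. For $p=0$ the minimum over $\mathcal L$ is $(8/9)^{2/3}$, attained by both the uniform and the exponential weight.*

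Thus no weight in $\mathcal L$ raises the optimal asymptotic root mean squared error by a factor as large as $2/\sqrt e\approx1.213$, whatever the degree. Table 1 gives some values.

**Table 1.** *The efficiency $\operatorname{eff}_{p,0}$ of two weight functions*

| Weight | $p=0$ | $p=1$ | $p=2$ | $p=3$ | $p\to\infty$ |
|---|---|---|---|---|---|
| Uniform | 0.924 | 0.943 | 0.956 | 0.964 | 1 |
| Exponential | 0.924 | 0.885 | 0.860 | 0.843 | $e/4$ |

**Remark 2.** Log-concavity cannot be dropped. Let $K=I_{[0,1]}+R^{-2p-3/2}I_{(1,R]}$ and let $R\to\infty$. The moments $S_0,\dots,S_{2p}$ and the constant $V_\nu$ converge to those of the uniform weight, while $S_{2p+1}\to\infty$. The inverse Hilbert matrix has no zero entries, so $B_\nu\to\infty$. Hence nonincreasing weights can have efficiency arbitrarily near zero, for any $p$ and $\nu$.

### 4.2. Estimating derivatives

For derivatives we need to bound the variance in terms of the same leverage.

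**Theorem 3.** *For $K\in\mathcal L$ and $0\le\nu\le p$,*
$$V_\nu(K)\le\frac{L(K)^{2\nu+1}}{\nu!^4}\Big(\frac1{2\nu+1}+\frac{2e\nu}{N}\Big).\tag{8}$$
*For each fixed $\nu$,*
$$\lim_{p\to\infty}\ \inf_{K\in\mathcal L}\operatorname{eff}_{p,\nu}(K)=\lim_{p\to\infty}\operatorname{eff}_{p,\nu}(K_\infty)=\Big(\frac e4\Big)^{2\nu+1}.\tag{9}$$

Together, (4), (7) and (8) give an explicit positive lower bound on the efficiency for every $p$ and $\nu$. The limit in (9) is about $0.314$ for the slope and $0.145$ for the second derivative. In fits of high degree, the weight function can therefore matter considerably more for derivatives than for the curve.

## 5. Concluding remarks

Within $\mathcal L$, the belief that the weight function matters little becomes a theorem for estimation of the curve at an endpoint, with the sharp constant $e/4$. Remark 2 and Theorem 3 show its limits. All the statements concern the functional (2) and the equivalent kernels, so they apply equally to regression and density estimation.

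Two questions remain open. First, Theorem 1 identifies the exponential weight exactly when bias is compared at equal leverage. For the criterion $T_{N,\nu}$, we have shown it to be worst only for $p=0$ and in the limit (9). We conjecture that it maximizes $T_{N,\nu}$ over $\mathcal L$ for all $p$ and $\nu$. This would make $0.885$ the exact bound for local linear estimation of the curve. Second, for $\nu\ge1$ we have not shown that the limit in (9) is a lower bound at every degree.

## 6. Proofs

Write $K=e^{-Q}$, so that $Q$ is convex and nondecreasing with $Q(0)=0$. Call $K\in\mathcal L$ *regular* if $Q'$ is continuous and bounded on $[0,\infty)$.

It suffices to prove nonstrict inequalities for regular weights. Given $K\in\mathcal L$, set $Q'=\infty$ to the right of its support and $Q'=0$ on the negative axis. Define
$$Q_j'(t)=j\int_{t-1/j}^t\min(Q',j),\qquad Q_j(0)=0 .$$
The weights $e^{-Q_j}$ are regular and decrease to $K$ almost everywhere. By dominated convergence, $L$, $V_\nu$ and all moments of the equivalent kernels converge.

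Let $\varphi_0,\varphi_1,\dots$ be the orthonormal polynomials of $K$. Put
$$\kappa=\sum_{k<N}\varphi_k^2,\qquad M(u)=\Big(\int_u^\infty\varphi_j\varphi_kK\Big)_{0\le j,k<N},$$
and note that $L=L(K)=\kappa(0)$.

The *$k$-point ensemble* of a weight $w$ is the random vector $0<Z_1<\dots<Z_k$ with density proportional to
$$\prod_{i<j}(z_j-z_i)_+^2\ \prod_i w(z_i).$$
Unless otherwise stated, $Z$ is the $N$-point ensemble of $K$.

We use the FKG inequality in the following form [Fortuin, Kasteleyn and Ginibre (1971), Karlin and Rinott (1980)]. If a density $\pi$ on $(0,\infty)^k$ satisfies $\pi(z\vee z')\pi(z\wedge z')\ge\pi(z)\pi(z')$, then any two coordinatewise nondecreasing functions, one bounded and one integrable, have nonnegative covariance. Every ensemble satisfies the hypothesis. Indeed, it is preserved by products, and it holds for $(z_j-z_i)_+^2$ because $u_+^2$ is log-concave.

Andréief's identity states that
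$$\int_{z_1<\dots<z_N}\det\big(g_j(z_i)\big)\det\big(h_j(z_i)\big)\prod_iw(z_i)\,dz=\det\Big(\int g_jh_kw\Big).$$
It yields the standard formulas
$$E\sum_ig(Z_i)=\int g\kappa K,\qquad \Pr(Z_1>u)=\det M(u).\tag{10}$$

For integers $0\le l_1<\dots<l_N$, let $s_l(z)=\det(z_i^{l_j})/\Delta(z)$, where $\Delta(z)=\prod_{i<j}(z_j-z_i)$. This is a Schur polynomial. It is symmetric, has nonnegative coefficients, and is homogeneous of degree $\sum_j l_j-N(N-1)/2$. Cramer's rule and Andréief's identity give, for $m>p$,
$$\Big|\int t^mK_\nu^*\Big|=Es_l(Z),\qquad l=(\{0,\dots,p\}\setminus\{\nu\})\cup\{m\}.\tag{11}$$
This $s_l$ has degree $m-\nu$. When $m=N$ it is the elementary symmetric polynomial $\sigma_{N-\nu}$.

**Lemma 1.** *If $K$ is regular, then*
$$E\sum_iQ'(Z_i)=L,\qquad E\sum_iQ'(Z_i)\,Z_i\partial_is_l(Z)=\sum_jl_j^2\,Es_{l(j)}(Z).\tag{12}$$
*Here $l(j)$ is $l$ with $l_j$ lowered by one, and terms with a negative or repeated entry are omitted. In particular, for $1\le k\le N$,*
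$$E\sum_iQ'(Z_i)\,Z_i\partial_i\sigma_k(Z)=(N-k+1)^2E\sigma_{k-1}(Z).\tag{13}$$

**Proof.** Integration by parts gives
$$\int\varphi_k^2Q'K=\varphi_k(0)^2+2\int\varphi_k\varphi_k'K=\varphi_k(0)^2 .$$
Summing over $k<N$ proves the first identity.

In the second identity the integrand is symmetric, so we may integrate over the whole orthant. Integrate the $i$th term by parts in $z_i$. There is no boundary term. With $\mathcal D=\sum_i\partial_iz_i\partial_i$, the factor that then multiplies $\prod_i K(z_i)$ is
$$\sum_i\partial_i(\Delta^2z_i\partial_is_l)=\Delta\,\mathcal D(\Delta s_l)-\Delta s_l\,\mathcal D\Delta .$$
The operator $\partial z\partial$ maps $z^a$ to $a^2z^{a-1}$. Hence $\mathcal D(\Delta s_l)=\sum_jl_j^2\Delta s_{l(j)}$ and $\mathcal D\Delta=0$, which proves (12).

For $\sigma_k$ we have $l=\{0,\dots,N\}\setminus\{N-k\}$, and only the entry $N-k+1$ can be lowered. ∎

For regular $K$, write
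$$y_i=EQ'(Z_i),\qquad\lambda=L/N .$$
Then $0\le y_1\le\dots\le y_N$, and the average of the $y_i$ is $\lambda$.

**Proof of Theorem 1.** Let $K$ be regular, let $s_l$ have degree $d\ge1$, and put $v_i=z_i\partial_is_l$. Each $v_i$ is coordinatewise nondecreasing, and $\sum_i v_i=d\,s_l$. Moreover $v_i\le v_j$ when $z_i\le z_j$, because
$$(z_j\partial_j-z_i\partial_i)(z_j^az_i^b+z_j^bz_i^a)=(a-b)(z_j^az_i^b-z_j^bz_i^a)\ge0 .$$
By (12), the FKG inequality and Chebyshev's sum inequality,
$$\sum_jl_j^2\,Es_{l(j)}=\sum_iE\{Q'(Z_i)v_i\}\ \ge\ \sum_iy_i\,Ev_i\ \ge\ \lambda\,d\,Es_l .\tag{14}$$
For $K_\infty$ we have $Q'\equiv1$. Thus $\lambda=1$ and (14) is an equality. Write $E_\infty$ for expectation in this case. By (13),
$$kE_\infty\sigma_k=(N-k+1)^2E_\infty\sigma_{k-1}.$$
This gives the value of $B_\nu(K_\infty)$ in (7), and also $E_\infty\sigma_1=N^2$.

Let $\theta=\lambda E\sigma_1/N^2$. The only Schur polynomial of degree one is $\sigma_1$, and (14) gives $\theta\le1$. Induction on $d$ in (14) now shows that
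$$\lambda^dEs_l\le\theta\,E_\infty s_l\qquad(d\ge1).$$
By approximation, this inequality and $\theta\le1$ hold throughout $\mathcal L$. In view of (11), this proves (6).

Equality in (6) forces $\theta=1$. Let $A\le\infty$ be the right endpoint of the support of $K$. Put
$$\bar t=\frac{E\sigma_1}{N}=\frac{\int t\kappa K}{\int\kappa K}\in(0,A).$$
We have $\int\kappa'K=0$ and $\int(t\kappa)'K=\sum_{k<N}(2k+1)=N^2$. Integration by parts therefore gives
$$N^2(1-\theta)=N^2-L\bar t=\int_0^A(t-\bar t)\{Q'(t)-Q'(\bar t)\}\kappa K\,dt+(A-\bar t)\kappa(A)K(A-),$$
where $Q'$ is the right derivative and the last term is absent if $A=\infty$. Both terms are nonnegative. If both vanish, then $Q$ is linear on $[0,A)$ and $A=\infty$, so $K$ is exponential. The converse follows from scale invariance. ∎

**Proof of Theorem 2.** The limit for $K_\infty$ is computed in the Appendix. We prove the lower bound, taking $K$ regular.

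*The case $p=0$.* In this paragraph normalize $K$ to be a probability density. Let $F(t)=\int_t^\infty K$ and $J=K\circ F^{-1}$. Then $J'(F(t))=Q'(t)$, so $J$ is concave and nondecreasing on $(0,1]$ with $J(0+)=0$. Also
$$V_0=\int_0^1J(w)\,dw,\qquad B_0=\int_0^1\frac{w}{J(w)}\,dw .$$
The function $J/V_0$ is a probability mixture of the functions $J_a(w)=\min(w,a)/(a-a^2/2)$, $0<a\le1$. By Jensen's inequality,
$$T_{1,0}(K)\le\sup_a\int_0^1\frac{w\,dw}{J_a(w)}=\sup_a\Big\{\frac12-\frac{a(1-a)^2}4\Big\}=\frac12 .$$
The uniform and exponential weights give equality, while $T_{1,0}(K_0)=4/9$.

From now on $N\ge2$. Put $\xi=y_1/\lambda\in[0,1]$. We improve the variance bound (5) when $\xi$ is large and the bias bound (7) when $\xi$ is small.

*The variance.* Let $F(u)=\Pr(Z_1>u)=\det M(u)$, and let $\psi=-F'$ be the density of $Z_1$. Since $M(0)$ is the identity, $\psi(0)=\kappa(0)=L$. Integrating out $z_2,\dots,z_N$ shows that $\psi(u)/K(u)$ depends on $u$ only through the nonincreasing factor $\prod_{i\ge2}(z_i-u)_+^2$. Hence
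$$\psi\le LK .$$
The eigenvalues of $M(u)$ lie in $[0,1]$, so the smallest is at least $\det M(u)$. Since $\int P_0^2K=L$, it follows that $\int_u^\infty P_0^2K\ge LF(u)$.

Let $dQ'$ be the Stieltjes measure of $Q'$, with an atom of size $Q'(0)$ at zero. Using $1-K(t)=\int_0^tQ'K$, we obtain
$$L-V_0=\int P_0^2K(1-K)=\int Q'(u)K(u)\Big(\int_u^\infty P_0^2K\Big)du\ \ge\int Q'\psi F=\frac12\int F^2\,dQ' .$$
Next, $y_1=\int F\,dQ'$. By (10) and the arithmetic-geometric mean inequality,
$$\lambda=\frac1N\int\operatorname{tr}M\,dQ'\ \ge\int F^{1/N}dQ' .$$
Set $\gamma=(2N-1)/(N-1)$. Hölder's inequality gives $y_1\le(\int F^2dQ')^{1/\gamma}\lambda^{1-1/\gamma}$, that is, $\int F^2dQ'\ge\lambda\xi^\gamma$. Therefore
$$V_0^N\le L^N\Big(1-\frac{\xi^\gamma}{2N}\Big)^N\le L^Ne^{-\xi^\gamma/2}.\tag{15}$$

*The bias.* For $1\le k\le N$ define
$$\lambda_k=\frac{(N-k+1)^2E\sigma_{k-1}}{kE\sigma_k},\qquad w_{ik}=\frac{E\,Z_i\partial_i\sigma_k}{kE\sigma_k}.$$
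Then $B_0=E\sigma_N=N!/\prod_k\lambda_k$. The $w_{ik}$ are nondecreasing in $i$ and sum to one. The first inequality in (14) says that $\lambda_k\ge\sum_iw_{ik}y_i$. Applying Chebyshev's sum inequality to the indices $i\ge2$ only, we get
$$\lambda_k\ge w_{1k}y_1+(1-w_{1k})\frac{N\lambda-y_1}{N-1}=\lambda\Big\{1+\frac{(1-Nw_{1k})(1-\xi)}{N-1}\Big\}.\tag{16}$$

We claim that
$$w_{1k}\le\frac1{k+2N(N-k)},\qquad1\le k<N.\tag{17}$$
Let $Z'=(Z_2,\dots,Z_N)$ have harmonic mean $H$. Given $Z'$, the density of $Z_1$ is proportional to $K(u)\prod_{i\ge2}(Z_i-u)_+^2$. For $u<Z_2$, Jensen's inequality for the convex function $x\mapsto x/(1-ux)$ gives
$$\sum_{i\ge2}\frac1{Z_i-u}\ge\frac{N-1}{H-u}.$$
So the ratio of this conditional density to $(H-u)^{2N-2}$ is nonincreasing on $[0,H)$. The density proportional to $(H-u)^{2N-2}$ has mean $H/(2N)$, and hence $E(Z_1\mid Z')\le H/(2N)$.

By Newton's inequalities, the successive ratios of the means $\sigma_k(Z')/\binom{N-1}k$ are nonincreasing. The last ratio is $H$. Thus $\sigma_k(Z')\ge\frac{N-k}{k}H\sigma_{k-1}(Z')$, and
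$$E\sigma_k(Z')\ge\frac{2N(N-k)}k\,E\{Z_1\sigma_{k-1}(Z')\}.$$
Since $\sigma_k(Z)=Z_1\sigma_{k-1}(Z')+\sigma_k(Z')$, this proves (17).

Let $\delta$ be the average of the nonnegative numbers $1-Nw_{1k}$ over $1\le k<N$. By (16) and $\lambda_N\ge\lambda$,
$$\prod_k\lambda_k\ge\lambda^N\{1+\delta(1-\xi)\}\ge\lambda^N(1+\delta)^{1-\xi}.$$
Combining this with (15) yields
$$T_{N,0}(K)\le N^NN!\,\exp\big\{-\tfrac12\xi^\gamma-(1-\xi)\log(1+\delta)\big\}.\tag{18}$$

*The constants.* For $\gamma>1$ and $c>0$,
$$\min_{\xi\ge0}\big\{\tfrac12\xi^\gamma+c(1-\xi)\big\}=c\big\{1-(1-\gamma^{-1})(2c/\gamma)^{1/(\gamma-1)}\big\}.\tag{19}$$
If $N=2$, then $\gamma=3$, and (17) gives $\delta\ge3/5$. Thus $\log(1+\delta)>0.47$, and (19) with $c=0.47$ exceeds $0.294$.

If $N\ge3$, then $\xi^\gamma\ge\xi^{5/2}$. By (17), $Nw_{1k}\le3/8$ for $k=N-1$ and $Nw_{1k}\le3/13$ for smaller $k$. Hence $\delta\ge145/208$ and $\log(1+\delta)>0.528$. With $\gamma=5/2$ and $c=0.528$, (19) exceeds $0.349$.

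We conclude, for regular $K$ and then for all $K\in\mathcal L$, that
$$\frac{T_{N,0}(K)}{N^NN!}\le\begin{cases}e^{-0.294},&N=2,\\ e^{-0.349},&N\ge3.\end{cases}\tag{20}$$

On the other hand, (4) gives
$$\frac{T_{N,0}(K_0)}{N^NN!}=\frac12\,\frac{N^NN!}{(2N)!}\Big(1+\frac1{2N+1}\Big)^{N+1}>\frac1{\sqrt2}\Big(\frac e4\Big)^{N+1/2}.\tag{21}$$
Here we used $(1+1/j)^{j+1}>e$ and the fact that the remainder in Stirling's formula decreases. Now $2^{-1/2}>e^{-0.347}$. For $N=2$, the left side of (21) equals $0.288$, which exceeds $e^{-0.280}(e/4)^{5/2}$. In both cases (20) gives
$$T_{N,0}(K_0)/T_{N,0}(K)>(e/4)^{N+1/2},$$
which is the assertion. ∎

**Proof of Theorem 3.** For $\nu=0$, (8) is (5). Let $\nu\ge1$ and let $K$ be regular. The zeros of $\varphi_k$ are positive, so we can write
$$\varphi_k(t)=\varphi_k(0)\sum_j c_{kj}(-t)^j,\qquad c_{kj}\ge0 .$$
Put $m_k=\varphi_k(0)^2$, $L_k=\sum_{j<k}m_j$ and $\tau_k=c_{k1}$. Then $L_N=L$, and by (5),
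$$V_\nu\le(S^{-1})_{\nu\nu}=\sum_{k<N}m_kc_{k\nu}^2 .\tag{22}$$
The number $\tau_k$ is the sum of the reciprocals of the zeros of $\varphi_k$. By interlacing, it increases with $k$.

*Coefficients.* In this paragraph $E$ and $E'$ refer to the $k$-point ensembles of $K$ and of $tK(t)$, and $R=\sum_i Q'(Z_i)$. The monic multiple of $\varphi_k$ is $t^k$ minus its projection on the polynomials of lower degree. So (11), with $k$ in place of $N$, gives
$$c_{kj}=\frac{E\sigma_{k-j}}{E\sigma_k}=E'\Big(\frac{\sigma_{k-j}}{\sigma_k}\Big).$$
We have $Q'\ge0$ and $z_i\partial_i\sigma_{k-j}\le\sigma_{k-j}$, with equality when $j=0$. Thus (13) gives $\tau_k=E'R$ and, for $j<k$,
$$(j+1)^2c_{k,j+1}\le E'\Big(\frac{\sigma_{k-j}}{\sigma_k}R\Big)\le c_{kj}\tau_k .$$
The last step is the FKG inequality, since $\sigma_{k-j}/\sigma_k$ is coordinatewise nonincreasing. Consequently
$$c_{k\nu}\le\tau_k^\nu/\nu!^2 .\tag{23}$$

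Return to the $N$-point ensemble. Given $Z_1=u$, the other points form the $(N-1)$-point ensemble of $(t-u)_+^2K(t)$. The ratio of this weight to $tK(t)$ is nondecreasing. The FKG inequality therefore gives $E\{\sum_{i\ge2}Q'(Z_i)\mid Z_1\}\ge\tau_{N-1}$. By (12),
$$\tau_{N-1}\le L.\tag{24}$$

*Comparison of $\tau_k$ with $L_k$.* Let
$$G_k(t)=\sum_{j<k}\varphi_j(0)\varphi_j(t),\qquad D_k=\tfrac12L_k^2-\sum_{j<k}m_j\tau_j .$$
For polynomials $q$ of degree less than $k$, $\int qG_kK=q(0)$. This and integration by parts give
$$\int G_k^2K=L_k,\qquad\int G_k^2\,tQ'K=L_k,\qquad\int G_k^2Q'K=L_k^2+2G_k'(0)=2D_k .$$
Choose $a>0$ with $aQ'(a)=1$. Then $0\le Q'(t)\le\{1+tQ'(t)\}/a$ for all $t$, so $0\le D_k\le L_k/a$.

Convexity of $Q$ also gives $K(t)\le e^{1-t/a}$. The weight $e^{-t/a}$ has leverage $N/a$, so
$$\frac1L=\min\Big\{\int q^2K:\ \deg q\le p,\ q(0)=1\Big\}\le\frac{ea}N .$$
Therefore
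$$0\le D_k\le eL^2/N,\qquad0\le k\le N.\tag{25}$$

*Summation.* By convexity, $\tau_k^{2\nu}\le x^{2\nu}+2\nu\tau_k^{2\nu-1}(\tau_k-x)$. Integrate over $L_k\le x\le L_{k+1}$ and sum over $k$:
$$\sum_{k<N}m_k\tau_k^{2\nu}\le\frac{L^{2\nu+1}}{2\nu+1}+2\nu\sum_{k<N}\tau_k^{2\nu-1}(D_k-D_{k+1}).$$
Since $\tau_k$ increases and $D_k\ge0$, summation by parts bounds the last sum by $\tau_{N-1}^{2\nu-1}\max_kD_k$. By (24) and (25), this is at most $eL^{2\nu+1}/N$. Together with (22) and (23), this proves (8).

Finally, the powers of $L$ cancel when (7) and (8) are inserted in (2). Hence, for all $K\in\mathcal L$,
$$\frac{T_{N,\nu}(K)}{T_{N,\nu}(K_\infty)}\le\left\{\frac{N^{2\nu+1}}{\nu!^4\,V_\nu(K_\infty)}\Big(\frac1{2\nu+1}+\frac{2e\nu}N\Big)\right\}^{N-\nu}.$$
By (26) below, the expression in braces tends to one. Raising to the power $2/(2N+1)$ shows that $\inf_{K\in\mathcal L}\operatorname{eff}_{p,\nu}(K)\sim\operatorname{eff}_{p,\nu}(K_\infty)$. Now (9) follows from (27). ∎

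## Appendix

**Calculation for the exponential weight.** The orthonormal polynomials of $K_\infty$ are the Laguerre polynomials
$$\ell_k(t)=\sum_j\binom kj\frac{(-t)^j}{j!},\qquad\sum_k\ell_k(t)z^k=\frac{e^{-tz/(1-z)}}{1-z}.$$
The generating function gives $\sum_{j,k}y^jz^k\int\ell_j\ell_ke^{-2t}dt=(2-y-z)^{-1}$, so that
$$\int\ell_j\ell_ke^{-2t}dt=\binom{j+k}j2^{-j-k-1}.$$
For fixed $k$, this is $\Pr(W_k=j)$ for a negative binomial variable $W_k$ with mean $k+1$ and variance $2(k+1)$. Since $P_\nu=\frac{(-1)^\nu}{\nu!}\sum_{k<N}\binom k\nu\ell_k$,
$$V_\nu(K_\infty)=\frac1{\nu!^2}\sum_{k<N}\binom k\nu E\Big\{\binom{W_k}\nu I(W_k<N)\Big\}.$$
Fix $\nu$ and $\varepsilon>0$. Uniformly for $\varepsilon N\le k\le(1-\varepsilon)N$, we have $W_k/k\to1$ in probability. For these $k$ the summand is at least $(1-o(1))k^{2\nu}/\nu!^2$. In the other direction, (5) gives $V_\nu(K_\infty)\le\nu!^{-2}\sum_{k<N}\binom k\nu^2$. Letting $\varepsilon\to0$, we find
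$$V_\nu(K_\infty)\sim\frac{N^{2\nu+1}}{(2\nu+1)\,\nu!^4}.\tag{26}$$

From (4), (7) and (26),
$$\frac{V_\nu(K_0)}{V_\nu(K_\infty)}\sim N^{2\nu+1},\qquad\frac{B_\nu(K_0)}{B_\nu(K_\infty)}=\frac{(N+\nu+1)!}{(2N+1)!}.$$
By Stirling's formula, the second ratio raised to the power $2/(2N+1)$ is asymptotic to $e/(4N)$. Substitution in (3) gives
$$\operatorname{eff}_{p,\nu}(K_\infty)\longrightarrow(e/4)^{2\nu+1}.\tag{27}$$

## References

Armstrong, T. B. and Kolesár, M. (2020). Simple and honest confidence intervals in nonparametric regression. *Quant. Econ.* **11** 1–39.

Cheng, M.-Y., Fan, J. and Marron, J. S. (1997). On automatic boundary corrections. *Ann. Statist.* **25** 1691–1708.

Dykstra, R. L. and Hewett, J. E. (1978). Positive dependence of the roots of a Wishart matrix. *Ann. Statist.* **6** 235–238.

Epanechnikov, V. A. (1969). Nonparametric estimation of a multidimensional probability density. *Theory Probab. Appl.* **14** 153–158.

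Fan, J., Gasser, T., Gijbels, I., Brockmann, M. and Engel, J. (1997). Local polynomial regression: optimal kernels and asymptotic minimax efficiency. *Ann. Inst. Statist. Math.* **49** 79–99.

Forrester, P. J. (2010). *Log-Gases and Random Matrices.* Princeton Univ. Press.

Fortuin, C. M., Kasteleyn, P. W. and Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* **22** 89–103.

Gasser, T., Müller, H. G. and Mammitzsch, V. (1985). Kernels for nonparametric curve estimation. *J. Roy. Statist. Soc. Ser. B* **47** 238–252.

Gijbels, I., Pope, A. and Wand, M. P. (1999). Understanding exponential smoothing via kernel regression. *J. Roy. Statist. Soc. Ser. B* **61** 39–50.

Karlin, S., Proschan, F. and Barlow, R. E. (1961). Moment inequalities of Pólya frequency functions. *Pacific J. Math.* **11** 1023–1033.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *J. Multivariate Anal.* **10** 467–498.

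Levin, E. and Lubinsky, D. S. (2005). Orthogonal polynomials for exponential weights $x^{2\rho}e^{-2Q(x)}$ on $[0,d)$. *J. Approx. Theory* **134** 199–256.

Loader, C. (1999). *Local Regression and Likelihood.* Springer, New York.

Sidorenko, A. and Riedel, K. S. (2018). Optimal boundary kernels and weightings for local polynomial regression. arXiv:1803.06044 (manuscript dated 1993).
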